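# The complexity of split variational inequality and fixed point problems under nonlinear transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of solving a monotone variational inequality on a bounded convex set so that the image of the solution under a known Lipschitz transformation $\Psi$ is a fixed point of a pseudocontractive operator. Both operators are Lipschitz with known constants, and we count how many evaluations of them are needed to reach residual $\varepsilon$. For every $\Psi$, one geometric quantity determines this number, up to constant rescalings of $\varepsilon$, a factor $\varepsilon^{-3}$ and a logarithm. A uniform convergence rate exists if and only if $\Psi$ is weakly continuous with a bounded number of test functionals at each accuracy. For a $C^2$ function that vanishes at zero and has nonzero second derivative there, applied coordinatewise on the unit ball of $\ell^2$, the optimal rate is $(\log n)^{-1/2}$. An explicit random iteration attains it. For generic smooth transformations of $\mathbb R^d$ with invertible derivative, we find the exact exponent.

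**Keywords:** Split problem, variational inequality, fixed point, nonlinear transformation, oracle complexity.

**2020 MSC:** 47J25, 49J40, 65K15, 90C60.

## 1. Introduction

Let $\mathcal H_1$ and $\mathcal H_2$ be separable real Hilbert spaces, and let $\mathcal D\subset\mathcal H_1$ and $\mathcal Q\subset\mathcal H_2$ be closed convex sets. Given a transformation $\Psi$, the split feasibility problem asks for a point $x$ with
$$x\in\mathcal D\quad\text{and}\quad\Psi(x)\in\mathcal Q.\tag{1.1}$$
For linear $\Psi$, it was introduced by Censor and Elfving [5]. It is solved by Byrne's CQ algorithm [3] and is used in radiation therapy planning [4].

Methods for nonlinear $\Psi$ were proposed by Li et al. [15], Gibali et al. [10], Xu et al. [20], and Hashemi Sababe and Lotfali Ghasab [13]. In that case the feasible set need not be convex, and a descent method can stop at a stationary point that is not a solution.

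Let $\mathcal C\subset\mathcal H_1$ be closed and convex, and let $\mathcal B:\mathcal C\to\mathcal H_1$. We write $\mathrm{VI}(\mathcal B,\mathcal C)$ for the set of $x\in\mathcal C$ satisfying
$$\langle\mathcal Bx,x'-x\rangle\ge0,\quad\forall x'\in\mathcal C.$$
Split variational inequalities with linear $\Psi$ are due to Censor, Gibali and Reich [6].

Yao, Liou and Yao [21] coupled a generalized variational inequality to a fixed point problem through a weakly continuous, strongly monotone $\Psi$. They assume that $\mathcal B$ is inverse strongly monotone *with respect to $\Psi$*, so both constraints are convex in the variable $\Psi(x)$. This assumption does not cover (1.1) in general.

We consider the problem
$$x\in\mathrm{VI}(\mathcal B,\mathcal C)\quad\text{and}\quad\Psi(x)\in\mathrm{Fix}(\mathcal T),\tag{1.2}$$
where $\mathcal B$ is monotone, $\mathcal T$ is pseudocontractive, and neither is related to $\Psi$. We ask which transformations allow (1.2) to be solved globally at a guaranteed rate, and what the best rate is. We know of no earlier answer, even for (1.1).

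Assume that $\mathcal C$ is bounded, that all three maps are Lipschitz with known constants, and that $\Psi$ is known. Let $N(\varepsilon)$ be the worst-case number of evaluations of $\mathcal B$ and $\mathcal T$ needed to reach residual $\varepsilon$ on solvable problems. We prove the following.

1. For every $\Psi$, a quantity $J(\varepsilon)$ defined through averages of $x$ and of $\Psi(x)$ bounds $N$ from both sides. The bounds differ by constant rescalings of $\varepsilon$ and a factor of order $\varepsilon^{-3}\log(J/\varepsilon)$ (Theorem 3.3).
2. $N(\varepsilon)$ is finite for all $\varepsilon$ exactly when $\Psi$ is *weakly continuous of bounded rank* (Theorem 3.6). Weak continuity and strong monotonicity do not suffice (Example 3.7).
3. If the curvature of $\Psi$ is bounded in Hilbert–Schmidt norm, a random iteration gives $N(\varepsilon)\le\exp(O(\varepsilon^{-2}))$, independently of the dimension. On the unit ball of $\ell^2$, this order is optimal for every map $(x_i)\mapsto(\psi(x_i))$ with $\psi\in C^2$, $\psi(0)=0$ and $\psi''(0)\ne0$ (Theorem 3.8).
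4. For generic $C^2$ maps with invertible derivative on a convex body in $\mathbb R^d$, $d\ge2$, the order of $N(\varepsilon)$ is $\varepsilon^{-k/2}$ up to a logarithm, where $k$ is a curvature index (Theorem 3.9).

All the lower bounds hold for randomized algorithms, and already for (1.1) with exact projections. The upper bounds concern residuals, and they do not count the work spent on the known map $\Psi$. For coordinatewise maps, however, each step of the random iteration is given by an explicit formula.

Several ideas come from elsewhere. The complexity model is that of Nemirovsky and Yudin [16]. Basu and Oertel [2] used centerpoints to analyze cutting methods over nonconvex sets in $\mathbb R^d$. Theorem 3.3 also has combinatorial predecessors in learning theory, due to Angluin [1] and Hanneke et al. [12]. Gaussian noise is a classical tool of global optimization [9]. Truncation of a form with bounded Hilbert–Schmidt norm appears, for example, in [18].

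## 2. Preliminaries

Throughout, $\mathcal C$ is a nonempty closed convex subset of the closed unit ball of $\mathcal H_1$, and $\Psi:\mathcal C\to\mathcal H_2$ is nonexpansive. Rescaling the two spaces reduces any bounded $\mathcal C$ and Lipschitz $\Psi$ to this case. Put
$$\mathcal H=\mathcal H_1\times\mathcal H_2,\qquad g(x)=(x,\Psi(x)).$$
Then $\|g(x)-g(x')\|^2\le8$ on $\mathcal C$.

The projection $\bar u=\mathrm{proj}_{\mathcal D}[u]$ onto a closed convex set $\mathcal D$ is the point of $\mathcal D$ characterized by
$$\langle u-\bar u,x-\bar u\rangle\le0,\quad\forall x\in\mathcal D.\tag{2.1}$$

**Definition 2.1.** An operator $\mathcal B$ is *monotone* if $\langle\mathcal Bx-\mathcal Bx',x-x'\rangle\ge0$ for all $x,x'$ in its domain. An operator $\mathcal T$ is *pseudocontractive* if $\mathcal I-\mathcal T$ is monotone, where $\mathcal I$ is the identity.

**Definition 2.2.** The map $\Psi$ is *weakly continuous of bounded rank* if for every $\varepsilon>0$ there is an integer $k\ge1$ with the following property. For each $a\in\mathcal C$ and each unit vector $v\in\mathcal H_2$, some orthogonal projection $\Pi$ of rank at most $k$ satisfies
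$$x\in\mathcal C,\quad\|\Pi(x-a)\|\le1/k\quad\Longrightarrow\quad\langle v,\Psi(x)-\Psi(a)\rangle\le\varepsilon.$$

If $k$ is allowed to depend on $a$ and $v$, this is ordinary weak-to-weak continuity.

**Definition 2.3.** Let $\mu$ be a finitely supported probability measure on $\mathcal C$, and let $m\ge1$. With $\nu$ ranging over probability measures, set
$$Z_1(\mu,m)=\Big\{\int x\,d\nu:\nu\le m\mu\Big\},\qquad Z_2(\mu,m)=\Big\{\int\Psi\,d\nu:\nu\le m\mu\Big\}.$$
We define $J(\varepsilon)\in[1,\infty]$ as the infimum of all $m\ge1$ such that
$$\mathrm{dist}\big(\Psi(Z_1(\mu,m)),Z_2(\mu,m)\big)\le\varepsilon\quad\text{for every }\mu.$$

The sets $Z_1,Z_2$ are zonoid trimmed regions [14]. They are compact and convex, and they increase with $m$. For affine $\Psi$ we have $J\equiv1$.

The next lemma is the usual estimate behind projection and contraction methods; compare [19].

**Lemma 2.4.** *Let $\mathcal D$ be a closed convex subset of a Hilbert space, and let $F$ be monotone and $1$-Lipschitz on $\mathcal D$. Let $x\in\mathcal D$ and $r=\|x-\mathrm{proj}_{\mathcal D}[x-Fx]\|>0$. Two evaluations of $F$ give $r$ and a unit vector $w$ such that*
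$$\langle w,x-p\rangle\ge r/3,\quad\forall p\in\mathrm{VI}(F,\mathcal D).$$

*Proof.* Put
$$\bar x=\mathrm{proj}_{\mathcal D}[x-\tfrac12Fx],\qquad a=x-\bar x,\qquad b=a-\tfrac12(Fx-F\bar x).$$
The function $t\mapsto\|x-\mathrm{proj}_{\mathcal D}[x-tFx]\|/t$ is nonincreasing for $t>0$ [8], so $\|a\|\ge r/2$. Since $\|b-a\|\le\|a\|/2$, we have $b\ne0$ and
$$2\langle b,a\rangle\ge\|b\|^2+\tfrac34\|a\|^2\ge\sqrt3\,\|b\|\|a\|.$$
By (2.1) and monotonicity,
$$\langle b,\bar x-p\rangle\ge\tfrac12\langle F\bar x,\bar x-p\rangle\ge\tfrac12\langle Fp,\bar x-p\rangle\ge0.$$
Thus $w=b/\|b\|$ satisfies $\langle w,x-p\rangle\ge\langle w,a\rangle\ge\sqrt3\,r/4\ge r/3$. $\square$

**Lemma 2.5.** *An open half-space disjoint from $Z_1(\mu,m)$ has $\mu$-measure less than $1/m$. The same holds for $Z_2(\mu,m)$ and the image of $\mu$ under $\Psi$.*

*Proof.* Otherwise, conditioning on the half-space gives a measure $\nu\le m\mu$ whose corresponding average lies in that half-space. $\square$

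We also need the mutual information of a Gaussian channel [7]. Fix $\sigma>0$. For a finitely supported probability measure $\mu$ on $\mathcal C$, choose a finite-dimensional subspace $E\subset\mathcal H$ containing $g(\operatorname{supp}\mu)$. Let $f_\mu$ be the density of $g(\xi)+\sigma\eta$, where $\xi$ has law $\mu$ and $\eta$ is an independent standard Gaussian vector in $E$. Write $f_x$ when $\mu$ is the point mass at $x$. Set
$$I(\mu)=\int\mathrm{KL}(f_x\|f_\mu)\,d\mu(x),\qquad\mathrm{KL}(f\|f')=\int f\log(f/f').$$
Enlarging $E$ multiplies all densities by a common Gaussian factor, so $I(\mu)$ does not depend on $E$.

**Lemma 2.6.** *We have $0\le I(\mu)\le4/\sigma^2$. If a Borel subset of $E$ has probabilities $P$ and $P'$ under $f_\mu$ and $f_{\mu'}$, then*
$$I\Big(\frac{\mu+\mu'}2\Big)\ge\frac{I(\mu)+I(\mu')}2+\frac14\big(\sqrt P-\sqrt{P'}\big)^2.$$

*Proof.* For $a\in\operatorname{supp}\mu$,
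$$I(\mu)+\mathrm{KL}(f_\mu\|f_a)=\int\mathrm{KL}(f_x\|f_a)\,d\mu=\int\frac{\|g(x)-g(a)\|^2}{2\sigma^2}\,d\mu\le\frac4{\sigma^2}.$$
This proves the first assertion.

Let $\bar f=(f_\mu+f_{\mu'})/2$. Using $\mathrm{KL}(f\|f')\ge\|\sqrt f-\sqrt{f'}\|_{L^2}^2$, we get
$$I\Big(\frac{\mu+\mu'}2\Big)-\frac{I(\mu)+I(\mu')}2=\frac{\mathrm{KL}(f_\mu\|\bar f)+\mathrm{KL}(f_{\mu'}\|\bar f)}2\ge\frac14\big\|\sqrt{f_\mu}-\sqrt{f_{\mu'}}\big\|_{L^2}^2.$$
Restrict the last norm to the given set and apply the reverse triangle inequality. $\square$

**Lemma 2.7** ([11, 17]).

1. *Every compactly supported Borel probability measure on $\mathbb R^n$ has a centerpoint: a point such that each closed half-space containing it has measure at least $1/(n+1)$.*
2. *Each closed half-space containing the centroid of a convex body contains at least the fraction $1/e$ of its volume.*

## 3. Main results

**Problem 3.1.** Let $\mathcal C$ and $\Psi$ be as in Section 2. Let $\mathcal B:\mathcal C\to\mathcal H_1$ and $\mathcal T:\mathcal H_2\to\mathcal H_2$ be such that $\mathcal B$ and $\mathcal I-\mathcal T$ are monotone and $1$-Lipschitz. Assume that
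$$S=\mathrm{VI}(\mathcal B,\mathcal C)\cap\Psi^{-1}(\mathrm{Fix}(\mathcal T))\ne\emptyset.$$
Given $\varepsilon>0$, find $x\in\mathcal C$ such that
$$\mathrm{Res}(x):=\max\big\{\|x-\mathrm{proj}_{\mathcal C}[x-\mathcal Bx]\|,\ \|\Psi(x)-\mathcal T\Psi(x)\|\big\}\le\varepsilon.$$

Dividing $\mathcal B$ and $\mathcal I-\mathcal T$ by positive constants does not change $S$, so the constant $1$ is only a normalization.

A *projection instance* has $\mathcal B=\mathcal I-\mathrm{proj}_{\mathcal D}$ and $\mathcal T=\mathrm{proj}_{\mathcal Q}$, with $\mathcal D\subset\mathcal C$. It is problem (1.1), and its residual is
$$\max\{\mathrm{dist}(x,\mathcal D),\mathrm{dist}(\Psi(x),\mathcal Q)\}.$$

An algorithm knows $\mathcal C$ and $\Psi$, may use randomness, and evaluates $\mathcal B$ or $\mathcal T$ at adaptively chosen points. Let $N(\varepsilon)$ be the least $n$ such that some algorithm, making at most $n$ evaluations, solves every instance with probability at least $1/2$. We put $N(\varepsilon)=\infty$ if there is no such $n$.

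To *test* a point $x\in\mathcal C$ means to apply Lemma 2.4 to $\mathcal B$ at $x$ and to $\mathcal I-\mathcal T$ at $\Psi(x)$. A test costs at most four evaluations and gives $\mathrm{Res}(x)$. If this is positive, it also gives a unit vector $w$, lying in $\mathcal H_1\times\{0\}$ or in $\{0\}\times\mathcal H_2$, such that
$$\langle w,g(x)-g(p)\rangle\ge\mathrm{Res}(x)/3,\quad\forall p\in S.\tag{3.1}$$

Our first algorithm is a cutting method in which the information $I$ takes the place of volume.

**Algorithm 3.2.** Let $0<\varepsilon\le1$ and $J(\varepsilon)<\infty$. Set
$$m=2J(\varepsilon),\qquad\alpha=\frac\varepsilon{4m},\qquad\sigma^2=\frac{\varepsilon^2}{2\log(8/\alpha)},\qquad V_0=\mathcal C.$$
For $n\ge0$, perform the following steps.

1. Let $I_n$ be the supremum of $I(\mu)$ over finitely supported probability measures on $V_n$. Choose such a measure $\mu_n$ with $I(\mu_n)\ge I_n-\alpha/32$.
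2. Choose $x_n\in Z_1(\mu_n,m)$ with $\mathrm{dist}(\Psi(x_n),Z_2(\mu_n,m))\le\varepsilon$, and test it.
3. If $\mathrm{Res}(x_n)\le9\varepsilon$, return $x_n$. Otherwise take $w_n$ from (3.1) and set
$$V_{n+1}=\{x\in V_n:\langle w_n,g(x_n)-g(x)\rangle\ge3\varepsilon\}.$$

**Theorem 3.3.** *In Problem 3.1, for $0<\varepsilon\le1$,*
$$N(\varepsilon)\ge\tfrac12J(2\varepsilon)-2,\tag{3.2}$$
$$N(9\varepsilon)\le10^4\,\frac{J(\varepsilon)}{\varepsilon^3}\log\frac{64J(\varepsilon)}\varepsilon.\tag{3.3}$$
*The lower bound holds already for projection instances. When $J(\varepsilon)<\infty$, the deterministic Algorithm 3.2 achieves the upper bound. In particular, $N$ is polynomially bounded in $1/\varepsilon$ if and only if $J$ is.*

*Proof.* We first prove (3.2), which is trivial if $J(2\varepsilon)=1$. Let $1\le m<J(2\varepsilon)$. There is a measure $\mu$ whose regions $Z_i=Z_i(\mu,m)$ satisfy $\mathrm{dist}(\Psi(Z_1),Z_2)>2\varepsilon$. Since $\Psi$ is nonexpansive,
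$$\max\{\mathrm{dist}(x,Z_1),\mathrm{dist}(\Psi(x),Z_2)\}>\varepsilon,\quad\forall x\in\mathcal C.\tag{3.4}$$
For $p\in\operatorname{supp}\mu$, consider the projection instance
$$\mathcal D_p=\mathrm{conv}(Z_1\cup\{p\}),\qquad\mathcal Q_p=\mathrm{conv}(Z_2\cup\{\Psi(p)\}).$$
It has $p$ as a solution.

Take an algorithm with at most $n$ evaluations and fix its random choices. Run it with the projections onto $Z_1$ and $Z_2$, extending its rules arbitrarily if they are undefined for these answers. If its output is $x$, append two evaluations, at $x$ and at $\Psi(x)$.

Suppose that a queried point $u$ has projection $\bar u$ onto $Z_1$. By (2.1), its projection onto $\mathcal D_p$ is also $\bar u$ unless
$$\langle u-\bar u,p-\bar u\rangle>0.$$
By Lemma 2.5, these exceptional $p$ have measure less than $1/m$. The same holds for queries to $Z_2$.

Hence, outside a set of $p$ of measure at most $(n+2)/m$, all the answers agree with those of the instance $(\mathcal D_p,\mathcal Q_p)$. On such an instance the algorithm outputs $x$, and $\mathrm{Res}(x)>\varepsilon$ by (3.4). Averaging over the random choices, we find an instance on which the success probability is at most $(n+2)/m$. Thus success probability $1/2$ requires $n\ge m/2-2$, and (3.2) follows.

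Next, we prove (3.3). By (3.1), every $V_n$ contains $S$. Lemma 2.6 therefore gives $0\le I_n\le4/\sigma^2$.

Suppose that step $n$ does not stop, and put $t=\langle w_n,g(x_n)\rangle$. Since $w_n$ lies in one factor of $\mathcal H$, the choice of $x_n$ provides a probability measure $\nu\le m\mu_n$ with
$$\int\langle w_n,g\rangle\,d\nu\ge t-\varepsilon.$$
Also $\langle w_n,g\rangle\le t+2$ on $\mathcal C$. Consequently,
$$\mu_n\{x:\langle w_n,g(x)\rangle\ge t-2\varepsilon\}\ge\frac1m\cdot\frac\varepsilon{2+2\varepsilon}\ge\alpha.$$

Let $\mu'$ be any finitely supported probability measure on $V_{n+1}$. Choose $E$ containing $w_n$ and the images under $g$ of both supports. The half-space $\{z\in E:\langle w_n,z\rangle\ge t-2\varepsilon\}$ has probability at least $\alpha/2$ under $f_{\mu_n}$. Since $\langle w_n,g\rangle\le t-3\varepsilon$ on $V_{n+1}$, its probability under $f_{\mu'}$ is at most
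$$\exp(-\varepsilon^2/(2\sigma^2))=\alpha/8.$$
The measure $(\mu_n+\mu')/2$ is supported in $V_n$, so Lemma 2.6 yields
$$I_n\ge\frac{I_n-\alpha/32+I(\mu')}2+\frac\alpha{32}.$$
Therefore $I_{n+1}\le I_n-\alpha/32$. The number of unsuccessful tests is at most
$$\frac{128}{\alpha\sigma^2}=2048\,\frac{J(\varepsilon)}{\varepsilon^3}\log\frac{64J(\varepsilon)}\varepsilon.$$
Adding the last test and multiplying by four gives (3.3). $\square$

Our second algorithm stores only one pair $z=(x,y)\in\mathcal C\times\mathcal H_2$. When $y$ is far from $\Psi(x)$, there may be no hyperplane separating $z$ from the graph of $\Psi$. We use a quadratic surface instead.

Let $0<\varepsilon\le1$ and $\tau\ge\varepsilon/64$. An *$(\varepsilon,\tau)$-separator at $z$* consists of a vector $w\in\mathcal H$ and a positive semidefinite finite-rank operator $M$ on $\mathcal H_1$ such that $\|w\|\le3$, $\operatorname{tr}M\le\tau$ and
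$$\inf_{x'\in\mathcal C}\big\{\langle w,z-g(x')\rangle+\langle M(x-x'),x-x'\rangle\big\}>\varepsilon.\tag{3.5}$$
A separator at $z$ remains one near $z$. By separability, separators can thus be chosen from a countable family, as a Borel function of $z$, on the set where they exist. We always use a Borel choice.

**Algorithm 3.4.** Assume that an $(\varepsilon,\tau)$-separator exists whenever $\|y-\Psi(x)\|>\varepsilon$. Put $h=\min\{\varepsilon/14,1/(8\tau)\}$. Take $x_0\in\mathcal C$ and $y_0=\Psi(x_0)$. At $z_n=(x_n,y_n)$, proceed as follows.

- If $\|y_n-\Psi(x_n)\|>\varepsilon$, let $(w_n,M_n)$ be a separator at $z_n$.
- Otherwise, test $x_n$ and return it if $\mathrm{Res}(x_n)\le6\varepsilon$. If the test fails, take $w_n$ from (3.1) and put $M_n=0$.

Writing $w_n=(w_n',w_n'')$, set
$$\begin{cases}x_{n+1}=\mathrm{proj}_{\mathcal C}[x_n-hw_n'+\zeta_n],\\ y_{n+1}=y_n-hw_n'',\end{cases}$$
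where, conditionally on the past, $\zeta_n$ is a centered Gaussian vector with covariance $h\varepsilon M_n/(2\tau)$.

**Theorem 3.5.** *On every instance of Problem 3.1, Algorithm 3.4 stops by step $n_0=\lceil32/(h\varepsilon)\rceil$ with probability at least $\frac12e^{-64\tau/\varepsilon}$. Independent restarts therefore give*
$$N(6\varepsilon)\le C\varepsilon^{-2}e^{65\tau/\varepsilon},\tag{3.6}$$
*where $C$ is an absolute constant.*

*Proof.* Fix $p\in S$, and put
$$\lambda=8\tau/\varepsilon,\qquad e_n=z_n-g(p),\qquad U_n=\exp(-\lambda\|e_n\|^2).$$
Extend $M_n$ by zero to $\mathcal H$. Whenever step $n$ does not stop,
$$\langle w_n,e_n\rangle+\langle M_ne_n,e_n\rangle\ge\varepsilon.\tag{3.7}$$
In the first case of the algorithm this is (3.5). In the second, it follows from (3.1) and $\|z_n-g(x_n)\|\le\varepsilon$.

Let $A=8hM_n$ and $u=e_n-hw_n$. Then $0\le A\le\mathcal I$, and $\zeta_n$ has covariance $A/(2\lambda)$. Projection onto $\mathcal C$ does not increase the distance to $p$. Evaluating the Gaussian integral, we obtain
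$$\mathbb E[U_{n+1}\mid z_0,\dots,z_n]\ge\det(\mathcal I+A)^{-1/2}\exp\big(-\lambda\langle(\mathcal I+A)^{-1}u,u\rangle\big).$$
We have $(\mathcal I+A)^{-1}\le\mathcal I-A/2$ and $\langle Au,u\rangle\ge\frac12\langle Ae_n,e_n\rangle-9h^2$. With (3.7), these give
$$\begin{aligned}\langle(\mathcal I+A)^{-1}u,u\rangle&\le\|e_n\|^2-2h\big(\langle w_n,e_n\rangle+\langle M_ne_n,e_n\rangle\big)+\tfrac{27}2h^2\\&\le\|e_n\|^2-h\varepsilon.\end{aligned}$$
Moreover,
$$\det(\mathcal I+A)^{-1/2}\ge e^{-(\operatorname{tr}A)/2}\ge e^{-4h\tau}=e^{-\lambda h\varepsilon/2}.$$
Hence, with $\gamma=\lambda h\varepsilon/2$,
$$\mathbb E[U_{n+1}\mid z_0,\dots,z_n]\ge e^\gamma U_n$$
until the stopping index $\rho$.

Thus $e^{-\gamma(n\wedge\rho)}U_{n\wedge\rho}$ is a submartingale. Since $U_n\le1$, $U_0\ge e^{-8\lambda}$ and $\gamma n_0\ge16\lambda$, it follows that
$$e^{-8\lambda}\le\mathbb P(\rho\le n_0)+e^{-16\lambda}.$$
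As $8\lambda=64\tau/\varepsilon\ge1$, the first assertion holds.

Among $\lceil2e^{8\lambda}\rceil$ independent runs, at least one succeeds with probability greater than $1/2$. Each run makes at most $4(n_0+1)$ evaluations, and $n_0\le1+448\varepsilon^{-2}+256\tau/\varepsilon$. This proves (3.6). $\square$

We now show that Algorithm 3.4 has a uniform rate whenever any algorithm has one.

**Theorem 3.6.** *For Problem 3.1, the following statements are equivalent.*

1. *$N(\varepsilon)<\infty$ for every $\varepsilon>0$.*
2. *The same holds when only projection instances are allowed.*
3. *$J(\varepsilon)<\infty$ for every $\varepsilon>0$.*
4. *$\Psi$ is weakly continuous of bounded rank.*

*Proof.* Clearly (1) implies (2), and (2) implies (3) by Theorem 3.3.

Suppose that (4) fails for some $\varepsilon>0$. For each $k$, choose $a$ and $v$ for which no projection of rank at most $k$ satisfies Definition 2.2. We can then select $x_1,\dots,x_k\in\mathcal C$ successively so that
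$$\langle v,\Psi(x_i)-\Psi(a)\rangle>\varepsilon$$
and the projection of $x_i-a$ onto $\mathrm{span}\{x_j-a:j<i\}$ has norm at most $1/k$.

The Gram matrix of the vectors $x_i-a$ has diagonal entries at most $4$ and other entries of modulus at most $2/k$. Its norm is therefore at most $6$.

Let $\mu$ give mass $1/k$ to each $x_i$, and put $m=k\varepsilon^2/24$, with $k$ so large that $m\ge1$. For probability weights $\nu_i\le m/k$,
$$\Big\|\sum_i\nu_ix_i-a\Big\|^2\le6\sum_i\nu_i^2\le\frac{6m}k=\frac{\varepsilon^2}4.$$
The function $\langle v,\cdot-\Psi(a)\rangle$ is thus at most $\varepsilon/2$ on $\Psi(Z_1(\mu,m))$, while its minimum on $Z_2(\mu,m)$ exceeds $\varepsilon$. Hence $J(\varepsilon/2)\ge k\varepsilon^2/24$ for all large $k$. So (3) implies (4).

Finally, assume (4), and let $k$ correspond to $\varepsilon/2$. Suppose that $\Delta=\|y-\Psi(x)\|>\varepsilon$. Put $v=(y-\Psi(x))/\Delta$, take the projection $\Pi$ associated with $x$ and $v$, and set
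$$w=(0,2v),\qquad M=4k^2\Pi.$$
The expression in (3.5) equals
$$2\Delta-2\langle v,\Psi(x')-\Psi(x)\rangle+4k^2\|\Pi(x'-x)\|^2.$$
If $\|\Pi(x'-x)\|\le1/k$, it is at least $2\Delta-\varepsilon$. Otherwise it is at least $2\Delta-4+4$. Thus separators exist with $\tau=4k^3$, and Theorem 3.5 gives (1). $\square$

**Example 3.7.** On the unit ball of $\ell^2$, let $\Psi(x)_i=(3x_i+|x_i|)/4$. This map is nonexpansive, strongly monotone and weakly continuous. Nevertheless, it admits no uniform rate.

Indeed, given $k$, put $d=4(k+1)$ and $a=0$. Let $v$ have its first $d$ coordinates equal to $d^{-1/2}$ and the others zero. For any $\Pi$ of rank at most $k$, take a vertex $x$ of the polytope
$$\{x\in\mathbb R^d\subset\ell^2:\ |x_i|\le d^{-1/2},\ \Pi x=0,\ \langle v,x\rangle=0\}.$$
At least $d-k-1$ of its coordinates have modulus $d^{-1/2}$. Hence $\langle v,\Psi(x)\rangle\ge3/16$, and Definition 2.2 fails for $\varepsilon=1/8$.

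Smooth coordinatewise maps do admit a rate, and we can determine it.

**Theorem 3.8.**

1. *Suppose that for every $x\in\mathcal C$ and every unit vector $v\in\mathcal H_2$ there are a vector $b$ with $\|b\|\le1$ and a positive semidefinite operator $M_0$ with Hilbert–Schmidt norm at most $K$ such that*
$$\langle v,\Psi(x')-\Psi(x)\rangle\le\langle b,x'-x\rangle+\langle M_0(x'-x),x'-x\rangle,\quad\forall x'\in\mathcal C.\tag{3.8}$$
*Then Algorithm 3.4 with restarts gives, for $0<\varepsilon\le1$ and an absolute constant $C$,*
$$N(6\varepsilon)\le C\varepsilon^{-2}\exp(260K^2/\varepsilon^2).$$

2. *Let $\mathcal C$ be the unit ball of $\ell^2$ and $\Psi(x)=(\psi(x_i))_i$, where $\psi\in C^2[-1,1]$, $\psi(0)=0$, $|\psi'|\le1$ and $\psi''(0)\ne0$. There are $c_1,c_2>0$ such that, for all small $\varepsilon$,*
$$\exp(c_1\varepsilon^{-2})\le N(\varepsilon)\le\exp(c_2\varepsilon^{-2}).$$
*Equivalently, the best residual guaranteed by $n$ evaluations has order $(\log n)^{-1/2}$.*

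*Proof.* (1) Let $\Delta=\|y-\Psi(x)\|>\varepsilon$ and $v=(y-\Psi(x))/\Delta$. With the subscript $+$ denoting the positive part, set
$$w=2(-b,v),\qquad M=2\big(M_0-\tfrac\varepsilon8\mathcal I\big)_+.$$
Then $\|w\|\le3$ and $M$ has finite rank. The inequality $(s-\varepsilon/8)_+\le2s^2/\varepsilon$ gives $\operatorname{tr}M\le4K^2/\varepsilon$. By (3.8), the expression in (3.5) is at least
$$2\Delta-\tfrac\varepsilon4\|x'-x\|^2\ge2\Delta-\varepsilon>\varepsilon.$$
Apply Theorem 3.5 with $\tau=\varepsilon/64+4K^2/\varepsilon$.

(2) Taylor's formula gives (3.8) with
$$K=\tfrac12\max|\psi''|,\qquad b=(v_i\psi'(x_i))_i,\qquad M_0=K\operatorname{diag}(|v_i|).$$
This proves the upper bound.

For the lower bound, put $c_0=|\psi''(0)|/2$. Let $d$ be so large that $|\psi''|\ge c_0$ on $[0,t]$, where $t=d^{-1/2}$. Divide the first $2d$ coordinates into pairs. Let $\mu$ be the law of the unit vector whose $i$th pair is $(\eta_it,(1-\eta_i)t)$, where the $\eta_i$ are independent and uniform on $\{0,1\}$. Put $m=e^{d/4}$.

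For $\nu\le m\mu$, write $q_i=\int\eta_i\,d\nu$ and $s_i=q_i-\frac12$. Jensen's inequality and $\cosh u\le e^{u^2/2}$ give
$$e^{4\|s\|^2}\le m\int\exp\Big(4\sum_is_i\big(\eta_i-\tfrac12\big)\Big)d\mu\le me^{2\|s\|^2}.$$
Thus $\|s\|^2\le d/8$, and $\sum_iq_i(1-q_i)\ge d/8$.

Let $v$ have its first $2d$ coordinates equal to $(2d)^{-1/2}$ and the others zero. Every $y\in Z_2(\mu,m)$ satisfies $\langle v,y\rangle=d\psi(t)/\sqrt{2d}$. Since $\psi''$ has constant sign on $[0,t]$, the point $\bar x=\int x\,d\nu$ satisfies
$$|\langle v,y-\Psi(\bar x)\rangle|=\frac1{\sqrt{2d}}\sum_i\int_0^{q_it}\!\!\int_0^{(1-q_i)t}|\psi''(u+u')|\,du'\,du\ge\frac{c_0}{8\sqrt{2d}}.$$
Consequently, $J(c_0/(12\sqrt d))\ge e^{d/4}$. Take $d=\lfloor(c_0/(24\varepsilon))^2\rfloor$ and apply (3.2). $\square$

Part (1) also covers $\Psi(x)=(\psi((Ax)_i))_i$ for a linear operator $A:\mathcal H_1\to\ell^2$ with $\|A\|\le1$. The same computation permits the explicit choices
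$$b=A^*\big(v_i\psi'((Ax)_i)\big)_i,\qquad M=2A^*\operatorname{diag}\big((K|v_i|-\varepsilon/8)_+\big)A.$$
The separator step is then a gradient step on $\|y-\Psi(x)\|$, with noise generated in the coordinates where the mismatch is large.

We turn to finite dimensions, where the factor $\varepsilon^{-3}$ in (3.3) matters. Let $\mathcal H_1=\mathcal H_2=\mathbb R^d$ with $d\ge2$, and let $\mathcal C$ have nonempty interior. Suppose that $\Psi$ is $C^2$ near $\mathcal C$ and that $\Psi'(x)$ is invertible on $\mathcal C$. For $x\in\mathcal C$ and a unit vector $v$, put
$$a_{x,v}(e)=\langle v,\Psi'(x)e\rangle,\qquad q_{x,v}(e)=\langle v,\Psi''(x)(e,e)\rangle.$$
Let $k_+$ be the largest number of positive eigenvalues of $q_{x,v}$ restricted to $\ker a_{x,v}$, over all $(x,v)$. Define $k_0$ in the same way, counting nonnegative eigenvalues. These numbers count principal curvatures of preimages of hyperplanes. Replacing $v$ by $-v$ shows that $k_0\ge(d-1)/2$, so $k_0\ge1$.

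**Theorem 3.9.** *Under these assumptions, the following statements hold. The positive constants $c,C$ depend on $\mathcal C$ and $\Psi$, and $\varepsilon$ is sufficiently small.*

1. *If $k_+\ge1$, then $N(\varepsilon)\ge c\,\varepsilon^{-k_+/2}$.*
2. *$N(\varepsilon)\le C\varepsilon^{-k_0/2}\log(1/\varepsilon)$.*
3. *Among $C^2$ maps with invertible derivative on $\mathcal C$, those with $k_+=k_0$ form an open dense set in the $C^2$ norm on $\mathcal C$.*
4. *$N(\varepsilon)=O(\log(1/\varepsilon))$ if and only if $\Psi$ maps every segment of $\mathcal C$ onto a segment.*

*Proof.* (1) Write $k=k_+$. By continuity, there are an interior point $x$, a unit vector $v$ and a $k$-dimensional subspace $L\subset\ker a_{x,v}$ on which $q_{x,v}$ is positive definite. Let $P$ be the orthogonal projection onto $\Psi'(x)L$. By the inverse function theorem,
$$\langle v,\Psi(x+e)\rangle=\varphi(P\Psi(x+e))$$
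for small $e\in L$, where $\varphi$ is $C^2$. At $P\Psi(x)$, the gradient of $\varphi$ vanishes and its Hessian is positive definite.

Choose a ball $O$ about $P\Psi(x)$ on which $\varphi$ is strongly convex and Lipschitz. Choose a small ball $L_0\subset L$ about zero with $x+L_0\subset\mathcal C$ and $P\Psi(x+L_0)\subset O$. The last image contains a fixed $k$-dimensional cube. For $j\ge2$, let $\mu$ be uniform on the preimages in $x+L_0$ of a regular grid of $j^k$ points in this cube. Put $m=j^k/2$.

Every $\nu\le m\mu$ has atoms of mass at most $1/2$, so the variance of $P\Psi$ under $\nu$ is at least $c'j^{-2}$. By strong convexity,
$$\langle v,y\rangle-\varphi(Py)\ge c''j^{-2},\quad\forall y\in Z_2(\mu,m).$$
The left side is Lipschitz in $y$, and it vanishes on $\Psi(Z_1(\mu,m))\subset\Psi(x+L_0)$. Hence $J(c'''j^{-2})\ge j^k/2$, and (3.2) proves (1).

(2) Write $k=k_0$. Fix $K_1>0$ such that, for every closed cube $R$ of side $r$, each $(x,y)\in\mathrm{conv}\,g(R\cap\mathcal C)$ satisfies
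$$\|y-\Psi(x)\|\le K_1r^2.\tag{3.9}$$
Such a constant exists by Taylor's formula. We proceed in three steps.

*Step 1.* Let $\mathcal D\subset\mathcal C$ and $\mathcal Q$ be nonempty compact convex sets with $\Psi(\mathcal D)\cap\mathcal Q=\emptyset$. We claim that, for $0<r\le1$, the set
$$X_r=\{u\in\mathcal D:\mathrm{dist}(\Psi(u),\mathcal Q)\le K_1r^2\}$$
can be covered by $O(r^{-k})$ balls of radius $r$, uniformly in $\mathcal D$ and $\mathcal Q$.

Each $q_{x,v}$ is negative definite on a subspace of $\ker a_{x,v}$ of dimension $d-1-k$. Add a direction on which $a_{x,v}\ne0$. For large $\Gamma$, the form $q_{x,v}-\Gamma a_{x,v}^2$ is negative definite on the resulting subspace of dimension $d-k$. By compactness, there are $\Gamma,c'>0$ and finitely many orthogonal projections $\Pi_i$ of rank $k$ such that every $(x,v)$ has an index $i$ with
$$\|\Pi_ie\|\le c'\|e\|\quad\Longrightarrow\quad q_{x,v}(e)-\Gamma a_{x,v}(e)^2\le-c'\|e\|^2.\tag{3.10}$$

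Given $u\in X_r$, let $x$ minimize $\mathrm{dist}(\Psi(\cdot),\mathcal Q)+\|\cdot-u\|^2$ on $\mathcal D$. Then $\|x-u\|\le\sqrt{K_1}\,r$. Let $v$ be the unit vector pointing from $\Psi(x)$ to its projection onto $\mathcal Q$. Assign to $u$ an index $i$ of $(x,v)$.

For $u'\in X_r$ and $e=u'-x$, first-order optimality and (2.1) give, respectively,
$$a_{x,v}(e)\le2\sqrt{K_1}\,r\|e\|,\qquad\langle v,\Psi(u')-\Psi(x)\rangle\ge-K_1r^2.$$
Suppose that $\Lambda r\le\|e\|\le1/\Lambda$. Expanding the second inequality and using the first, we get
$$q_{x,v}(e)\ge-o(1)\|e\|^2,\qquad|a_{x,v}(e)|=O(\|e\|^2),$$
uniformly as $\Lambda\to\infty$. For a fixed large $\Lambda$, (3.10) forces $\|\Pi_ie\|>c'\|e\|$. Since $\|x-u\|\le\sqrt{K_1}\,r$, after increasing $\Lambda$ we obtain
$$2\Lambda r\le\|u'-u\|\le\frac1{2\Lambda}\quad\Longrightarrow\quad\|\Pi_i(u'-u)\|\ge r.$$

Split a maximal $2\Lambda r$-separated subset of $X_r$ into boundedly many classes, each with a single index and diameter at most $1/(2\Lambda)$. Each class projects injectively onto an $r$-separated subset of a $k$-dimensional unit ball, so it has $O(r^{-k})$ elements. The claim follows.

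*Step 2.* Let $\mu$ be a Borel probability measure on $\mathcal C$, and put $\alpha=c''\varepsilon^{k/2}$ for a small constant $c''$. Let $r_0$ be the largest power of two with $K_1r_0^2\le\varepsilon$. Consider half-open dyadic cubes with sides between $r_0$ and $1$. Call such a cube *heavy* if its measure is at least $\alpha$.

For a heavy cube $R$, let $(x_R,y_R)$ be a centerpoint in $\mathbb R^{2d}$ of the image under $g$ of $\mu$ conditioned on $R$. A centerpoint lies in the convex hull of the support, so it satisfies (3.9). Put
$$\mathcal D=\mathrm{conv}\{x_R:R\text{ heavy}\},\qquad\mathcal Q=\mathrm{conv}\{y_R:R\text{ heavy}\}.$$
A closed half-space meeting $\mathcal D$ contains some $x_R$, and hence has $\mu$-measure at least $\alpha/(2d+1)$. The same holds for $\mathcal Q$ and the image of $\mu$ under $\Psi$.

We show that some $x\in\mathcal D$ satisfies $\mathrm{dist}(\Psi(x),\mathcal Q)\le\varepsilon$. Suppose not. By (3.9), no cube of side $r_0$ is heavy. By Step 1, there are $O(r^{-k})$ heavy cubes of side $r$, because their points $x_R$ belong to $X_r$.

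The maximal cubes that are not heavy cover $\mathcal C$. Each has side $1$ or is a child of a heavy cube. Summing over the scales, we see that $O(r_0^{-k})$ of them meet $\mathcal C$. Therefore
$$1\le O(\alpha r_0^{-k})=O(c''),$$
which is false for small $c''$.

*Step 3.* Start with $V_0=\mathcal C$. Apply Step 2 to normalized Lebesgue measure on $V_n$, and test the resulting point $x_n$. Stop if $\mathrm{Res}(x_n)\le6\varepsilon$. Otherwise put
$$V_{n+1}=\{x\in V_n:\langle w_n,g(x_n)-g(x)\rangle>\varepsilon\}.$$
The half-space removed meets $\mathcal D$ or $\mathcal Q$, according to the factor containing $w_n$. So the cut removes at least the fraction $\alpha/(2d+1)$ of the volume.

Fix $p\in S$. By (3.1), every $V_n$ contains $p+\frac\varepsilon2(\mathcal C-p)$. The method therefore stops after $O(\alpha^{-1}\log(1/\varepsilon))$ tests, which proves (2).

(3) As functions of $\Psi$, the integer $k_+$ is lower semicontinuous and $k_0$ is upper semicontinuous. Since $k_+\le k_0$, equality is an open condition.

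Let $k_0(\Psi)$ be attained at $(x,v)$, and set $\widetilde\Psi=\Psi+\theta\|\cdot-x\|^2v$. This leaves $a_{x,v}$ unchanged and adds $2\theta\|e\|^2$ to $q_{x,v}(e)$. For small $\theta>0$,
$$k_+(\widetilde\Psi)\ge k_0(\Psi)\ge k_0(\widetilde\Psi).$$
This proves density.

(4) Using both $v$ and $-v$, we see that $k_+=0$ exactly when $\Psi''(x)(e,e)$ is parallel to $\Psi'(x)e$ for all $x$ and $e\ne0$. This says that the image of each segment has constant unit tangent, or equivalently that segments map onto segments. If it fails, (1) gives $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$.

Suppose that it holds. For $w$ in either factor of $\mathcal H$, the function $\langle w,g\rangle$ is then monotone along every segment, so its strict sublevel sets are convex. Starting from $V_0=\mathcal C$, test the centroid $x_n$ of $V_n$. If $\mathrm{Res}(x_n)>\varepsilon$, put
$$V_{n+1}=\{x\in V_n:\langle w_n,g(x)\rangle<\langle w_n,g(x_n)\rangle\}.$$
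This convex set omits $x_n$. By Lemma 2.7, its volume is at most $1-1/e$ times that of $V_n$. By (3.1), it contains $p+\frac\varepsilon6(\mathcal C-p)$ for $p\in S$. Hence $O(\log(1/\varepsilon))$ tests suffice. $\square$
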